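# Restriction Access at Depth Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the restriction access model of Dvir, Rao, Wigderson and Yehudayoff, each example comes with the target device, simplified under a random restriction that leaves every variable alive with probability $\mu$. Gates are shown without names or order. Decision trees and DNF formulas are efficiently learnable in this model under every distribution. We determine what happens one step beyond these two classes.

Consider an AND of $k$ DNF formulas, with $s$ terms in total and $n$ variables. Assuming local pseudorandom generators with polynomial stretch, we show that such formulas cannot be learned in polynomial time when $k\to\infty$, even if a restriction fixes only $\omega(\log n)$ variables on average. This threshold is optimal. The same hardness holds for decision trees in which $\omega(1)$ nodes may have several parents.

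We also give an improper learner for these formulas that runs in time $s^{O(\log k)}\,\mathsf{poly}(n,1/\varepsilon)$ for every constant $\mu>1/2$. The exponent $\log k$ is optimal up to a constant factor. We prove this unconditionally for statistical query algorithms, and for all algorithms (with $k$ a large constant) if the locality of the generators can be linear in the exponent of their stretch.

## 1 Introduction

A learner who sees a circuit has nothing left to learn, while a learner who sees only its input-output behavior faces cryptographic obstacles. Dvir, Rao, Wigderson and Yehudayoff [DRWY12] interpolated between the two by showing the learner restrictions of the circuit. They obtained polynomial-time algorithms for decision trees and for DNF formulas.

How far can these results be extended? One might hope that richer devices become learnable once enough variables are left alive. We show that, under a standard assumption, this already fails at depth three, and fails throughout the nontrivial range of parameters. Restrictions are nevertheless very useful at depth three. When a constant fraction above one half of the variables are alive, they allow learning in quasi-polynomial time.

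### 1.1 What a Restriction Can Hide

The algorithms of [DRWY12] allow an adversary to permute the gates of each restricted device (see Section 1.2 there). We work in the same model. For an illustration, consider

$$(A_0\vee A_1\vee B_1)\wedge(A_1\vee B_0\vee B_1)\wedge(A_0\vee B_0),$$

where $A_0,A_1,B_0,B_1$ are terms. Suppose that a restriction leaves exactly one term $A\in\{A_0,A_1\}$ and one term $B\in\{B_0,B_1\}$. If these are $A_1$ and $B_1$, the formula becomes $0$. In each of the other three cases it becomes

$$A\wedge B\wedge(A\vee B),$$

up to the order of the gates. The shape of the restricted formula thus reveals only one bit. Our lower bound extends this example so that the bit is an output of a pseudorandom generator.

### 1.2 Lower Bounds and a Matching Algorithm

Write $r=(1-\mu)n$ for the expected number of fixed variables. If $r=O(\log n)$, then no variable is fixed with probability $(1-r/n)^n=n^{-O(1)}$. Every class is then learnable by waiting for the whole device to appear.

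Our results, all for distribution-free learning, are as follows.

1. Assume that local pseudorandom generators with polynomial stretch exist, and let $r=\omega(\log n)$. Then monotone depth-three formulas of top fan-in $\omega(1)$ are not learnable in polynomial time (Theorem 4.1). Neither are decision trees with $\omega(1)$ shared nodes, although a constant number of shared nodes can be handled (Theorem 3.1).

2. For $\mu\ge\mu_0$, where $\mu_0>1/2$ is a constant, depth-three formulas with top fan-in $k$ and $s$ terms are learnable in time $s^{O(\log k)}\,\mathsf{poly}(n,1/\varepsilon)$ (Theorem 5.1).

3. The exponent $\log k$ is necessary. For large constant $k$ and $r=\omega(\log n)$, this follows from a quantitative form of the same assumption. For statistical query algorithms, which include ours, it holds unconditionally for $16\le k\le n$ and $r\ge2\log^3 n$ (Theorem 4.1).

Both bounds on the exponent come from the same phenomenon. A collection of $k$ sets is determined by how many of them contain each tuple of $O(\log k)$ elements, and the algorithm estimates such counts for the DNFs, viewed as sets of terms. Conversely, fewer than $4^d$ DNFs suffice to hide an arbitrary function of $d$ secret bits.

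### 1.3 Related Work

The DNF learner of [DRWY12] needs $\mu>0.365$. This was improved by Batman et al. [BIMP13], and then to every constant $\mu>0$ by Moitra and Saks [MS13]. Goldreich [Gol] observed that restrictions fixing logarithmically many bits suffice to learn any device. We know of no published hardness result for learning in this model, and no published algorithm for depth three. With black-box access, the known distribution-free algorithms for depth three take exponential time; see [CFPS26] for recent progress.

Our lower bounds use Goldreich's generator [Gol00] in the manner of Daniely and Vardi [DV21], who derived many black-box hardness results from it. Encoding the inputs to neutralize additional access appears in work on local queries [AFK13]. Hiding a computation in an invertible matrix is in the spirit of Ishai and Kushilevitz [IK00].

Our algorithm borrows two ideas from [DRWY12]: separating short terms from long ones, and recovering a population one column at a time. It also uses the robust local inverses of [MS13] and the partial identification method of Wigderson and Yehudayoff [WY12].

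### 1.4 Organization

Section 2 defines the model and gives a criterion for hardness. Section 3 applies it to decision trees with shared nodes, and Section 4 applies it to formulas. Section 5 presents the algorithm, using three lemmas that are proved in Section 6.

## 2 The Formal Setting

Logarithms are in base two. A *restriction* $\rho$ fixes the variables outside a set $L\subseteq[n]$ of *live* variables. We write $\mathsf{Ind}(\mu)$ for the distribution that puts each variable in $L$ independently with probability $\mu$.

**Definition 2.1 (Learning with Restriction Access [DRWY12]).** *A sample from a device $D$ is a triple $(x,\rho,D|_\rho)$. Here $x$ is drawn from an unknown distribution $\nu$, the set $L\sim\mathsf{Ind}(\mu)$ is independent of $x$, and $\rho$ agrees with $x$ outside $L$. For every $\nu$ and every $D$ in the class, a learner must output, with probability at least $1-\delta$, a hypothesis $h$ with $\mathbb P_{x\sim\nu}[h(x)\ne D(x)]\le\varepsilon$.*

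The learner knows the size parameters and $\mu=\mu(n)$, which we take to be rational and computable in time $\mathsf{poly}(n)$. Its time bound also applies to evaluating $h$. All our lower bounds hold for $\varepsilon=\delta=1/20$.

A *statistical query* learner [Kea98] receives no samples. It submits functions from samples to $[-1,1]$ and receives their expectations up to an additive *tolerance* $\xi$.

A *term* is a set of literals on distinct variables, and a *DNF* is a set of terms. The empty DNF is $0$. For $2\le k\le s$, let $\text{AND-DNF}(k,s)$ be the class of conjunctions of at most $k$ DNFs whose sizes sum to at most $s$. The same DNF may occur several times, and we treat its occurrences as separate objects. By duality, everything below also applies to an OR of CNFs.

**Definition 2.2 (Depth-Three Simplification).** *Each DNF $G$ of $F$ is simplified as in [DRWY12]. Terms falsified by $\rho$ are deleted, and fixed literals are erased from the remaining terms. Any resulting repetitions are kept. We set $G|_\rho=1$ if some term loses all its literals, and $G|_\rho=0$ if no term remains.*

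*If some $G|_\rho$ is $0$, then $F|_\rho=0$. Otherwise $F|_\rho$ is the multiset of those $G|_\rho$ that are not $1$, the empty multiset being $1$.*

### 2.1 Local Generators

For a predicate $P:\{0,1\}^d\to\{0,1\}$ and tables $w_1,\dots,w_d:[N]\to\{0,1\}$, define

$$f_w(e)=P(w_1(e_1),\dots,w_d(e_d)),\qquad e\in[N]^d.$$

The following is the main assumption of [DV21].

**Assumption 2.3 (Local Generators).** *For every integer $c\ge2$ there are $d\ge 2$ and $P$ with the following property. Let $w_1=\dots=w_d$ be a uniformly random table. Draw $N^c$ independent uniform tuples $e$, each with distinct entries. Then every probabilistic polynomial-time algorithm, given the tuples, distinguishes the labels $f_w(e)$ from independent uniform labels with advantage at most $1/3$, for all large $N$.*

We say that the assumption holds with *linear locality* if one can take $d\le Cc$ for an absolute constant $C$. This is implied by the conjecture of Applebaum and Lovett [AL16] on the XOR-MAJ predicate; see [DV21, Section 2.2].

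### 2.2 Opaque Devices

Let $N\ge2$, let $B$ be the power of two with $N<B\le2N$, and suppose that $dB\le n\le2dB$. Assign distinct nonzero Hadamard codewords $H_1,\dots,H_N\in\{0,1\}^B$ to the elements of $[N]$. For $i\ne i'$, there are exactly $B/4$ positions at which $H_i$ is $1$ and $H_{i'}$ is $0$. Encode $e\in[N]^d$ by $d$ blocks followed by padding:

$$x(e)=(H_{e_1},\dots,H_{e_d},0,\dots,0)\in\{0,1\}^n.$$

Say that $L$ *isolates* $e$ if, for every $j$ and every $i\ne e_j$, block $j$ has a fixed position at which $H_i$ is $1$ and $H_{e_j}$ is $0$. The probability that $L$ does not isolate $e$ is at most

$$dN\mu^{B/4}\le n\exp(-r/(8d))=:\beta. \tag{1}$$

**Definition 2.4 (Opaque Family).** *A family of devices $\{D_w\}$ is opaque for $P$ if the following hold.*

1. *$D_w(x(e))=f_w(e)$ for all $w$ and $e$.*
2. *There is a simulator, running in time $\mathsf{poly}(n,2^d)$, that receives $P$, $e$, $L$ and the bit $f_w(e)$, but not $w$. Whenever $L$ isolates $e$, it outputs $D_w|_\rho$, where $\rho$ agrees with $x(e)$ outside $L$.*

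**Lemma 2.5.** *Let $c,d,P$ be as in Assumption 2.3, and let $r=\omega(\log n)$. Suppose that for all large $N$ a class contains an opaque family for $P$ on $n=dB$ variables. Then the class has no polynomial-time learner that uses at most $n^{c-1}$ samples.*

*Proof.* We turn such a learner into a distinguisher. Since $n\le 2dN$, for large $N$ we have at least $n^{c-1}+1$ labeled tuples. For each of the first $n^{c-1}$, draw $L$ and use the simulator to form a sample. Run the learner on these samples. Accept if its hypothesis, applied to the encoding of the next tuple, gives that tuple's label. If the time bound is exceeded, use the prediction $0$.

With uniform labels we accept with probability $1/2$. With labels $f_w(e)$, by (1), the simulated samples all equal true samples from $D_w$, except with probability $n^{c-1}\beta=o(1)$. We then accept with probability at least $(19/20)^2-o(1)>1/2+1/3$. □

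## 3 Warmup: Decision Trees with Shared Nodes

A *branching program* is defined like a decision tree, except that its underlying graph may be any rooted acyclic graph. A node is *shared* if it has more than one incoming edge. To simplify a program, we bypass the nodes that query fixed variables and delete the unreachable nodes. The result is given up to isomorphism. On trees this is the rule of [DRWY12].

**Theorem 3.1.**

1. *For every constant $m$, programs of size $s$ with at most $m$ shared nodes are learnable in time $\mathsf{poly}(n,s,1/\varepsilon,1/\mu,\log(1/\delta))$.*
2. *Suppose that Assumption 2.3 holds, $m(n)\to\infty$ and $r=\omega(\log n)$. Then programs of size at most $n^3$ with at most $m(n)$ shared nodes are not learnable in polynomial time. This holds even for read-once programs with a fixed variable order.*

*Proof.* A path from the root is determined by its last node and the edges through which it enters shared nodes. The program therefore unfolds to a tree of size at most $s(2s+1)^m$. Unfolding commutes with simplification, so we can unfold each sample and apply [DRWY12, Theorem 4.2], which is the case $m=0$ of the first item.

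For the second item we build an opaque family. Let $R_j$ be the tree that reads block $j$ from left to right and stops at a $0$-leaf as soon as the bits read are not a prefix of any $H_i$. Its other $N$ leaves, one for each $i$, are called *exits*.

The program $D_w$ has a copy of $R_j$ for every $j\in[d]$ and $b\in\{0,1\}^{j-1}$. For $j<d$, exit $i$ of this copy is replaced by the root of the copy of $R_{j+1}$ indexed by $(b,w_j(i))$. For $j=d$, it is a leaf labeled $P(b,w_d(i))$. Thus $D_w(x(e))=f_w(e)$. The program has $O(2^dNB)$ nodes, fewer than $2^d$ of them shared.

If $L$ isolates $e$, then $e_j$ is the only reachable exit in any copy of $R_j$. Hence $D_w|_\rho$ is the restriction of a known tree: chain $R_1,\dots,R_d$ through the exits $e_1,\dots,e_{d-1}$, label exit $e_d$ of $R_d$ by $f_w(e)$, and label all other exits by $0$. So the family is opaque.

For every constant $d$, it lies in the class once $n$ is large. Lemma 2.5 therefore applies with every $c$. □

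## 4 Hardness of Depth-Three Formulas

In Section 3 the restriction deleted every part of the device that the computation did not use. An AND of DNFs is harder to conceal, since all its DNFs may remain visible on a positive example. We instead arrange that changing the secret merely permutes them.

**Theorem 4.1.** *The following hold for $\text{AND-DNF}(k,n^2)$, even when restricted to monotone formulas.*

1. *Suppose that Assumption 2.3 holds, $k=k(n)\to\infty$ and $r=\omega(\log n)$. Then there is no polynomial-time learner.*
2. *Suppose that Assumption 2.3 holds with linear locality and $r=\omega(\log n)$. There is $\alpha>0$ such that, for every sufficiently large constant $k$, no polynomial-time learner uses at most $n^{\alpha\log k}$ samples. In particular, no learner runs in time $n^{\alpha\log k}$.*
3. *Let $n$ be large, $16\le k\le n$ and $r\ge2\log^3n$. Every statistical query learner that makes $q$ queries of tolerance $\xi$ satisfies $q/\xi^2\ge n^{\Omega(\log k)}$.*

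### 4.1 An Opaque Formula

**Proposition 4.2.** *Every predicate $P$ on $d\ge2$ bits has an opaque family of monotone formulas in $\text{AND-DNF}(4^d,4^dn)$.*

*Proof.* Let $T_{j,i}$ be the AND of the variables of block $j$ at which $H_i$ is $1$. For $b\in P^{-1}(0)$ and nonzero $a\in\mathbb F_2^d$, with $a_{d+1}=a_1$, define

$$G_{b,a}=\bigvee\big\{T_{j,i}\ :\ a_j+\mathbf 1[w_j(i)=b_j]\,a_{j+1}=1\text{ in }\mathbb F_2\big\}.$$

Let $F_w$ be the AND of all the $G_{b,a}$. There are fewer than $4^d$ of them, each with at most $dN\le n$ terms.

Fix $e$. Obtain $F_w^e$ from $F_w$ by deleting all terms other than $T_{1,e_1},\dots,T_{d,e_d}$. The input $x(e)$ satisfies these $d$ terms and falsifies the deleted ones. If $L$ isolates $e$, then $\rho$ already falsifies the deleted terms, so $F_w|_\rho=F_w^e|_\rho$.

For each $b$, put $v_j=\mathbf 1[w_j(e_j)=b_j]$ and consider the linear map

$$M_b(a)=(a_j+v_ja_{j+1})_{j\in[d]}.$$

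In $F_w^e$, the DNF indexed by $(b,a)$ is the OR of the terms $T_{j,e_j}$ for which $M_b(a)_j=1$.

**Case one: $f_w(e)=0$.** The vector $b=(w_j(e_j))_j$ lies in $P^{-1}(0)$, and for it all $v_j$ are $1$. Then $M_b(1,\dots,1)=0$, so $F_w^e$ contains an empty DNF. Thus $F_w(x(e))=0$, and the simulator outputs $0$.

**Case two: $f_w(e)=1$.** Every $b\in P^{-1}(0)$ has some $v_j=0$. If $M_b(a)=0$, then $a_j=0$, hence $a_{j-1}=v_{j-1}a_j=0$, and so on around the cycle. So $M_b$ is invertible, and it permutes the nonzero vectors.

As a multiset, $F_w^e$ therefore consists of exactly $|P^{-1}(0)|$ copies of

$$\bigvee_{j\in J}T_{j,e_j}\qquad\text{for each nonempty }J\subseteq[d].$$

In particular $F_w(x(e))=1$. This multiset does not depend on $w$, and the simulator outputs its restriction. □

### 4.2 The Lower Bounds

*Proof of Theorem 4.1.* For the first item, Proposition 4.2 lets us apply Lemma 2.5 with every $c$. For the second, take $c=\lfloor(\log k)/(2C)\rfloor$, so that $4^d\le k$. For large $k$ we have $c-1\ge(\log k)/(4C)$.

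For the third item we use the orthogonality argument of [BFJ+94]. Take $d=\lfloor(\log k)/2\rfloor$, let $B$ be the largest power of two with $dB\le n$, and let $N=B/2$. Since $d\le(\log n)/2$, for large $n$ we have

$$N\ge\sqrt n\qquad\text{and}\qquad\beta\le n\exp(-\tfrac12\log^2n)\le N^{-d}/4.$$

We may assume that $q\ge1$. We may also assume that $\xi\ge4\beta$, since otherwise $q/\xi^2\ge N^d$.

Identify $[N]$ with $\mathbb F_2^{\log N}$. Let $P$ be parity, let the $w_j$ range over the linear functions, and let $e$ be uniform. The $N^d$ functions $(-1)^{f_w}$ are orthonormal.

Given a query $\phi$, let $\phi_b(e)$ be its average over $L$ on the simulated sample for $e$ with label $b$. The true expectation of $\phi$ is within $2\beta\le\xi/2$ of

$$\mathbb E_e\Big[\frac{\phi_0+\phi_1}2\Big]+\mathbb E_e\Big[(-1)^{f_w}\,\frac{\phi_0-\phi_1}2\Big].$$

By Parseval's identity, the second summand exceeds $\xi/2$ in absolute value for at most $4/\xi^2$ choices of $w$. The oracle answers with the first summand whenever this is legal, and with the true value otherwise.

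Fix the learner's coins. For all but $4q/\xi^2$ choices of $w$, it receives the same answers and outputs the same hypothesis. That hypothesis has error at most $1/20$ for at most one $w$. Averaging over the coins gives $4q/\xi^2+1\ge(19/20)N^d$, and $N^d\ge n^{d/2}$. □

## 5 Learning Depth-Three Formulas using Moments

**Theorem 5.1.** *Fix $\mu_0>1/2$. For all $\mu\ge\mu_0$, the class $\text{AND-DNF}(k,s)$ has an improper learner with running time*

$$s^{O(\log k)}\cdot\mathsf{poly}(n,1/\varepsilon,\log(1/\delta)),$$

*where the constants depend only on $\mu_0$. The learner can be implemented with statistical queries, whose number and inverse tolerance obey the same bound.*

The difficulty is to determine which terms belong to the same DNF. Two long terms may never appear in one sample, so we cannot expect to reconstruct the DNFs. We instead recover their short parts. For each short part we then count the DNFs that contain a given small tuple of long terms, provided that this tuple is often satisfied. These counts suffice to evaluate the formula on most inputs.

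### 5.1 Moments

Fix a rational constant $0<\lambda<2\mu_0-1$. From a sample, the learner can draw $L_1,L_2\subseteq L$ such that $x,L_1,L_2$ are independent, $L_1\sim\mathsf{Ind}(1/2)$ and $L_2\sim\mathsf{Ind}(\lambda)$. Indeed, the union of two such sets has marginal $(1+\lambda)/2\le\mu$, so it can be obtained by thinning $L$, and the pair can then be drawn conditionally on its union.

Let $\rho_1$ agree with $x$ outside $L_1$. Let $V$ be the set of DNFs of the target $F$ that appear in $F|_{\rho_1}$. It is empty when $F|_{\rho_1}$ is $0$ or $1$. Set

$$Q=\lceil\log(10s)\rceil,\qquad t=\lfloor\log(k+1)\rfloor,\qquad W=(2k+2)^t.$$

A term is *short* if it has at most $Q$ literals, and *long* otherwise. It is *close* to $x$ if $x$ falsifies at most $Q$ of its literals. Short terms and terms satisfied by $x$ are always close.

View terms as vectors in $\{+,-,0\}^n$, and call a prefix of such a vector a *pattern*. Let $\#_v(G,x)$ be the number of terms of $G$ that begin with the pattern $v$ and are close to $x$.

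**Lemma 5.2 (Moment Estimation).** *Let $v_1,\dots,v_m$ be patterns, with $m\ge0$. Let $\mathcal E$ be an event that can be tested from $(x,F(x))$ in time $\mathsf{poly}(n,s)$. Then*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{G\in V}\prod_{i=1}^m\#_{v_i}(G,x)\Big]$$

*can be estimated within $\gamma$, with probability $1-\delta$, in time $\mathsf{poly}(n,s^{m+1},1/\gamma,\log(1/\delta))$. The estimate is the empirical average of a statistic bounded by $\mathsf{poly}(s^{m+1},1/\gamma)$.*

For a multilinear polynomial $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients. The next lemma is a form of partial identification [WY12].

**Lemma 5.3 (Interpolation).** *Let $K\subseteq\{0,1\}^m$ have size at most $k$, and let $v\in\{0,1\}^m$. There is a polynomial $g$ of degree at most $t$, with $\|g\|_1\le W$, such that $g(v)=1$ and $g$ vanishes on $K\setminus\{v\}$.*

Given $K$ and $v$, such a polynomial can be found by linear programming. The *moments of order $j$* of a measure $\pi$ on $\{0,1\}^m$ are the numbers $\sum_z\pi(z)\prod_{i\in I}z_i$ with $|I|=j$.

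**Lemma 5.4 (Support Test).** *Let $\pi$ be a nonnegative measure on $\{0,1\}^m$, supported on at most $k$ points. Suppose that its moments of orders $0,\dots,2t$ are given within $\gamma\ge0$. There is a test that, given $v$, rejects if $\pi(v)=0$ and accepts if $\pi(v)>2\gamma W^2$. It runs in time polynomial in $k$ and the length of its input.*

### 5.2 The Learning Algorithm

*Proof of Theorem 5.1.* Set

$$\theta=\frac{\varepsilon}{10k(s+1)^{2t}},\qquad\eta=\frac{\theta}{10k(W+1)}.$$

Write $p(G)=\mathbb P[G\in V]$. Call $G$ *heavy* if $p(G)\ge\eta$, and *light* otherwise. Let $\sigma(G)$ be the set of short terms of $G$.

The algorithm makes $s^{O(\log k)}\mathsf{poly}(n)$ estimates, each with inverse accuracy $s^{O(\log k)}/\varepsilon$. It invokes Lemma 5.2 only with $m\le3t$. This gives the stated time and statistical query bounds. By a union bound, we may assume that all estimates are accurate.

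**Pre-processing.**

> Estimate $\mathbb P[F(x)=1]$ within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, output $h\equiv0$.

That output has error at most $\varepsilon$. From now on we may assume that

$$\mathbb P[F(x)=1]\ge\varepsilon/2. \tag{2}$$

**Finding the terms.** Let $\mathrm{wt}(v)=\mathbb E\sum_{G\in V}\#_v(G,x)$. This weight cannot increase when $v$ is extended, and it is zero unless $v$ begins some term of $F$.

> Starting from the empty pattern, extend patterns one symbol at a time. Estimate each weight within $\eta/3$, and keep the patterns whose estimate exceeds $\eta/2$.

At most $s$ patterns of each length are kept. We obtain a list $\mathcal T$ of terms of $F$ that contains every term of weight at least $\eta$. Let $\mathcal S$ and $\mathcal L$ be its short and long members. A short term of $G$ has weight at least $p(G)$, so $\sigma(G)\subseteq\mathcal S$ for every heavy $G$.

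**Finding the short parts.** Identify subsets of $\mathcal S$ with their indicator vectors. Let $\pi$ be the measure to which each $G$ contributes mass $p(G)$ at the point $\sigma(G)\cap\mathcal S$. Its moment at $I\subseteq\mathcal S$ is $\mathbb E\sum_{G\in V}\mathbf 1[I\subseteq G]$. Since short terms are always close, Lemma 5.2 estimates this quantity.

> Estimate the moments of $\pi$ up to order $2t$ within $\eta/(3W^2)$. Extend binary prefixes one coordinate at a time, keeping those accepted by Lemma 5.4 for the corresponding marginal of $\pi$.

The test rejects prefixes of mass zero and accepts prefixes of mass at least $\eta$. We obtain a list $\Sigma$ of at most $k$ subsets of $\mathcal S$ such that

$$\sigma(G)\in\Sigma\quad\text{for every heavy }G. \tag{3}$$

**Counting tuples of long terms.** For $\sigma\in\Sigma$ and $\tau\subseteq\mathcal L$ with $|\tau|\le2t$, let $\mathrm{cnt}(\sigma,\tau)$ be the number of DNFs $G$ of $F$ with $\sigma(G)=\sigma$ and $\tau\subseteq G$. Define the event

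$$\mathcal E_{\sigma,\tau}=\{F(x)=1,\ x\text{ satisfies no term of }\sigma,\ x\text{ satisfies every term of }\tau\}.$$

> Estimate $\mathbb P[\mathcal E_{\sigma,\tau}]$ within $\theta/2$. Call $(\sigma,\tau)$ *common* if the estimate is at least $3\theta/2$.

The event has probability at least $\theta$ for a common pair, and less than $2\theta$ for any other pair.

We claim that $\mathrm{cnt}(\sigma,\tau)$ can be computed exactly for every common pair. Let $g_\sigma$ be given by Lemma 5.3 with $K=\Sigma$ and $v=\sigma$, and put

$$M=\mathbb E\Big[\sum_{G\in V:\ \tau\subseteq G}g_\sigma(\sigma(G)\cap\mathcal S)\ \Big|\ \mathcal E_{\sigma,\tau}\Big].$$

For heavy $G$, the summand equals $\mathbf 1[\sigma(G)=\sigma]$ by (3). For light $G$, it differs from this indicator by at most $W+1$, and $\mathbb P[G\in V\mid\mathcal E_{\sigma,\tau}]\le\eta/\theta$. Replacing all summands by the indicators thus changes $M$ by at most $k(W+1)\eta/\theta=1/10$.

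Now fix $x\in\mathcal E_{\sigma,\tau}$. Since $F(x)=1$, no DNF becomes $0$ under $\rho_1$. A DNF with short part $\sigma$ has no satisfied short term, so it is missing from $V$ only if one of its long terms has no variable in $L_1$. The expected number of such DNFs is at most $s2^{-Q}\le1/10$. Therefore

$$|M-\mathrm{cnt}(\sigma,\tau)|\le1/5.$$

On $\mathcal E_{\sigma,\tau}$ the terms of $\tau$ are close to $x$. Expanding $g_\sigma$ thus expresses $M\cdot\mathbb P[\mathcal E_{\sigma,\tau}]$ as a linear combination of quantities from Lemma 5.2, with $m\le3t$ and with coefficients of total absolute value at most $W$.

> Estimate these quantities and $\mathbb P[\mathcal E_{\sigma,\tau}]$ within $\theta/(100kW)$. Round the resulting estimate of $M$ to the nearest integer.

Since $|M|\le k+1$, the estimate is within $1/5$ of $M$. The rounded value is therefore $\mathrm{cnt}(\sigma,\tau)$.

**The hypothesis.** For an input $y$, let $\mathcal L_y$ be the set of terms in $\mathcal L$ that $y$ satisfies.

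> Set $h(y)=0$ if there is $\sigma\in\Sigma$, with no term satisfied by $y$, for which one of the following holds:
>
> (i) some pair $(\sigma,\tau)$ with $\tau\subseteq\mathcal L_y$ and $|\tau|\le2t$ is not common;
>
> (ii) some DNF $G$ of $F$ has $\sigma(G)=\sigma$ and $G\cap\mathcal L_y=\emptyset$.
>
> Otherwise set $h(y)=1$.

Condition (ii) refers to the unknown formula, but we can decide it whenever (i) fails. Consider the measure on subsets of $\mathcal L_y$ to which every $G$ with $\sigma(G)=\sigma$ contributes unit mass at $G\cap\mathcal L_y$. Its moments up to order $2t$ are the known integers $\mathrm{cnt}(\sigma,\tau)$. Lemma 5.4 with $\gamma=0$ decides whether the empty set has positive mass. So $h$ can be evaluated in time $s^{O(\log k)}\mathsf{poly}(n)$.

**Errors on positive inputs.** A positive input rejected through (i) lies in $\mathcal E_{\sigma,\tau}$ for a pair that is not common. There are at most $k(s+1)^{2t}$ pairs, so these inputs have measure at most $2\theta k(s+1)^{2t}=\varepsilon/5$.

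Suppose that a positive input $y$ is rejected through (ii), with witness $G$. Then $y$ satisfies no short term of $G$, and it must satisfy a long term of $G$ outside $\mathcal T$. As above, conditioned on $x=y$, we have $G\in V$ with probability at least $9/10$. The measure of these inputs is therefore at most

$$\frac{10}9\sum_{T\notin\mathcal T}\mathrm{wt}(T)\le2s\eta,$$

where the sum is over the terms of $F$ outside $\mathcal T$.

**Errors on negative inputs.** Let $z$ be $x$ with the coordinates in $L_1$ flipped. For every fixed $x$, the point $z$ is uniform and agrees with $\rho_1$. Let $\zeta(G)$ be the probability that a uniform point falsifies $G$.

If $F(x)=1$ and $G(z)=0$, then $G\in V$. By (2), this gives $p(G)\ge\varepsilon\zeta(G)/2$. On the other hand, $G|_{\rho_1}=0$ implies $G(z)=0$. Hence, for every light $G$ and every $y$,

$$\mathbb P[G|_{\rho_1}=0\mid x=y]\le\zeta(G)\le2\eta/\varepsilon. \tag{4}$$

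Suppose that $F(y)=0$ and $h(y)=1$. Every DNF falsified by $y$ is light, since by (3) a heavy one would witness (ii). A DNF satisfied by $y$ cannot become $0$ when $x=y$. So (4) gives

$$\mathbb P[F|_{\rho_1}=0\mid x=y]\le2k\eta/\varepsilon\le1/2.$$

When $F|_{\rho_1}\ne0$, the DNFs falsified by $y$ belong to $V$. Thus, conditioned on $x=y$, the set $V$ contains a light DNF with probability at least $1/2$. The unconditional probability of this event is at most $k\eta$. These inputs therefore have measure at most $2k\eta$.

**Concluding.** The total error is at most $\varepsilon/5+2s\eta+2k\eta\le\varepsilon$. □

## 6 Estimating and Using Moments

### 6.1 Estimation by a Robust Local Inverse

We use the following result of Moitra and Saks.

**Theorem 6.1 ([MS13, Theorem 2.2]).** *For every $\lambda\in(0,1)$ there is $C_\lambda$ such that the following holds. For all $n$ and $\gamma\in(0,1)$, there is $u:\{0,\dots,n\}\to\mathbb R$ with $\|u\|_\infty\le(1/\gamma)^{C_\lambda}$ and*

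$$\big|\mathbb E\,u(\mathrm{Bin}(j,\lambda))-\mathbf 1[j=0]\big|\le\gamma\qquad\text{for }0\le j\le n.$$

Such a $u$ can be found by linear programming. We apply it once to a whole tuple of terms, by pooling their disagreements with the patterns.

*Proof of Lemma 5.2.* Take $u$ with accuracy $\gamma'=\gamma/(2s^{m+1})$. A *tuple* is a sequence $(G,T_1,\dots,T_m)$, where $G\in V$ and each $T_i$ is a term of $G$ close to $x$. There are at most $s^{m+1}$ tuples. For each one, define two sets of coordinates:

- $\Phi$ consists of those at which $x$ falsifies a literal of some $T_i$. Thus $|\Phi|\le mQ$.
- $\Delta$ consists of those at which some $v_i$ is defined and differs from $T_i$.

The sum over $G$ in the lemma is the number of tuples with $\Delta=\emptyset$. Give each tuple the score

$$Z=\lambda^{-|\Phi|}\cdot\mathbf 1[\Phi\subseteq L_2]\cdot\mathbf 1[\Delta\cap\Phi=\emptyset]\cdot u(|\Delta\cap L_2|).$$

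Our statistic is $\mathbf 1_{\mathcal E}$ times the total score.

**Expectation.** Condition on $x$ and $L_1$. This fixes $\mathbf 1_{\mathcal E}$, the tuples, and their sets $\Phi$ and $\Delta$. If $\Delta$ meets $\Phi$, then $Z=0=\mathbf 1[\Delta=\emptyset]$. Otherwise $L_2\cap\Phi$ and $L_2\cap\Delta$ are independent, so $\mathbb E Z=\mathbb E\,u(\mathrm{Bin}(|\Delta|,\lambda))$. This is within $\gamma'$ of $\mathbf 1[\Delta=\emptyset]$. The total bias is at most $\gamma/2$.

**Computation.** From the sample we can compute $F(x)$. Since $L_1\subseteq L$, every DNF in $V$ appears in $F|_\rho$, and simplifying further by $\rho_1$ tells us which of the displayed DNFs these are.

In such a DNF, a term survives $\rho$ exactly when all its literals falsified by $x$ are live. A tuple with $Z\ne0$ has $\Phi\subseteq L$, so all its terms survive. Repetitions are kept, so the surviving terms correspond one-to-one to the displayed terms.

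A displayed term shows all its falsified literals and all its entries on $L_2$. For a sequence of displayed terms we can therefore check closeness and compute $\Phi$ and $\Delta\cap L_2$. These determine $Z$, because $\Delta\cap\Phi\subseteq\Delta\cap L_2$ whenever $\Phi\subseteq L_2$.

**Concentration.** The statistic is bounded by $s^{m+1}\lambda^{-mQ}\|u\|_\infty=\mathsf{poly}(s^{m+1},1/\gamma)$. Hoeffding's inequality completes the proof. Averaging over the choice of $L_1,L_2$ and rescaling turns the statistic into a statistical query. □

### 6.2 Interpolation and the Support Test

We include the argument of [WY12], in the form needed here.

*Proof of Lemma 5.3.* Let $K'=K\cup\{v\}$. A *halving sequence* for $y\in K'$ is a sequence of coordinates in which each step at least halves the number of points of $K'$ that agree with $y$ on the coordinates so far. Choose a longest one, $S_y$, and let $\ell(y)\le t$ be its length. Let $I(y)$ be the set of other points of $K'$ that agree with $y$ on $S_y$.

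If $y'\in I(y)$, then $S_y$ is also a halving sequence for $y'$. Take a coordinate where $y$ and $y'$ differ. By maximality, more than half of $I(y)\cup\{y\}$ agrees with $y$ there. This coordinate therefore extends the halving sequence for $y'$, so $\ell(y')>\ell(y)$.

Let $\chi_y$ be the polynomial indicating agreement with $y$ on $S_y$. It has degree at most $t$ and norm at most $2^t$. Define, by downward induction on $\ell(y)$,

$$g_y=\chi_y-\sum_{y'\in I(y)}g_{y'}.$$

On $K'$, the polynomial $g_y$ is the indicator of $y$. Since $|I(y)|\le k$, the same induction gives $\|g_y\|_1\le2^t(k+1)^{t-\ell(y)}\le W$. Take $g=g_v$. □

*Proof of Lemma 5.4.* Write $\pi[g]=\sum_z\pi(z)g(z)$ and $z^I=\prod_{i\in I}z_i$. Let $\tilde\pi[g]$ be the value obtained by making $g$ multilinear and substituting the given moments. The test rejects exactly when some polynomial $g$ of degree at most $t$ satisfies

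$$g(v)=1,\qquad\|g\|_1\le W,\qquad|\tilde\pi[gz^I]|\le\gamma W\quad\text{for all }|I|\le t.$$

This is a linear program. For any such $g$ and $I$, the numbers $\tilde\pi[gz^I]$ and $\pi[gz^I]$ differ by at most $\gamma W$, since this only uses the degree and norm bounds.

If $\pi(v)=0$, apply Lemma 5.3 to the support of $\pi$. The resulting $g$ has $\pi[gz^I]=0$ for all $I$, so it is feasible.

Conversely, a feasible $g$ has $|\pi[gz^I]|\le2\gamma W$ for all $|I|\le t$. As $\pi$ is nonnegative,

$$\pi(v)\le\pi[g^2]\le\|g\|_1\cdot2\gamma W\le2\gamma W^2.\qquad\square$$

## 7 Conclusions and Open Problems

Under Assumption 2.3, polynomial-time learning with restriction access extends from decision trees to a bounded number of shared nodes. For constant $1/2<\mu<1$, it also extends from one DNF to the AND of a bounded number of DNFs. In both cases it fails once that number tends to infinity.

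Without any assumption, the statistical query complexity of $\text{AND-DNF}(k,n^2)$ is $n^{\Theta(\log k)}$ for $16\le k\le n$ and $\mu_0\le\mu\le1-2(\log^3n)/n$, where $\mu_0>1/2$ is any constant.

Our hypothesis solves linear programs, and we do not know whether a proper learner can match its running time. We also do not know whether depth-four formulas can be learned in this model in quasi-polynomial time, under arbitrary distributions, for some constant $\mu<1$.
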